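# Infinitary Completeness for First-Order Dynamic Epistemic Logic with Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kishida proved first-order dynamic epistemic logic complete for Kripke sheaves over **K**, **S4** and **S5**, with closed preconditions, pullback updates and no common knowledge. We extend his theorem to a language with fixed points, which may recur through updates, and to definable updates, which may take individuals as parameters and change the domain. The result holds for every class of sheaves given by finitely many "guarded" path conditions, and for the definable updates that preserve the class. A finitary calculus is strongly complete for a safety fragment that contains Kishida's language. A rule with $\omega$ premises suffices for a fragment that includes common knowledge and iterated updates. A rule with $\omega_1$ premises, stated with auxiliary approximants, suffices for the whole language. Complexity bounds show that infinitary rules of these sizes are needed in general.

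## 1 Introduction

Dynamic epistemic logic (DEL) describes an event by the way it transforms a model of what agents know [2]. Kishida [13] carried this idea to first-order logic, taking Kripke sheaves as models and letting events act by pullback. His main theorem says that first-order logic, one of **K**, **S4** and **S5**, and the reduction axioms are together sound and complete. His language, however, has no common knowledge and cannot speak of repeating an event. His preconditions are closed, so an event cannot depend on an individual, and his updates leave the individuals unchanged. He proposes common knowledge, the $\mu$-calculus and a more flexible update as future work.

The goal of this paper is one completeness theorem, Theorem 5, that covers these proposals. We fix a finite signature with equality and finitely many agents, and we extend Kishida's theorem in three respects.

- **Language.** We allow nested least and greatest fixed points of any arity, whose variables may occur under both epistemic and dynamic operators.
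- **Updates.** Events may have individual parameters, and the new sheaf may be any definable quotient of a definable set of tagged tuples from the old one. The update must preserve the class of models considered.
- **Frames.** The class may be given by any finite guarded set of path conditions. This includes **K**, **S4** and **S5**, chosen separately for each agent.

The calculus is finitary for a safety fragment, has an $\omega$-rule for conjunctive fixed points such as common knowledge, and has an $\omega_1$-rule in general. Reduction to a static logic is no longer available. We show instead that the syntactic labelling of a canonical model is inherited by all its iterated updates.

Section 2 sets up the models, updates and language. Section 3 gives the calculi and proves them sound, and Section 4 proves them complete. Section 5 shows that neither the infinitary rules nor guardedness can simply be dropped. Section 6 discusses earlier work and the sources of our techniques, and Section 7 concludes. Results quoted from the literature are labelled "Facts".

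## 2 Kripke Sheaves and Their Updates

Fix a finite first-order signature $\Sigma$ with equality and a finite nonempty set of agents $\alpha$.

### 2.1 Models and Frame Conditions

A *model* $M$ consists of:

- a possibly empty set $X$ of worlds, with relations $R_\alpha$;
- a nonempty $\Sigma$-structure $D_w$ for each world $w$;
- for each edge $wR_\alpha v$, a *transport* $\tau^\alpha_{wv}:D_w\to D_v$ that commutes with the function symbols, constants included.

On $D=\sum_w D_w$, let $aR_\alpha b$ mean that $b$ is the transport of $a$ along an $\alpha$-edge. Then $D\to X$ is a Kripke sheaf, and our models are those of [13] with one relation per agent. We write $D^n_X=\sum_w D_w^n$.

An assignment $g$ at $w$ maps the variables into $D_w$. Atomic formulas, $\neg$, $\wedge$ and $\forall$ are evaluated in $D_w$, and
$$w,g\models\Box_\alpha\varphi\iff v,\ \tau^\alpha_{wv}\circ g\models\varphi\ \text{ for all } v \text{ with } wR_\alpha v .$$
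For a word $\lambda$ of agents, $R_\lambda$, $\Box_\lambda$ and $\Diamond_\lambda$ denote the composites. The empty word $\emptyset$ gives the identity.

**Definition 1.** A *frame theory* $H$ consists of a set of agents, called *rigid*, and a finite set of *clauses* $(\lambda,\lambda',\alpha)$. An *$H$-model* is a model in which the transports of rigid agents are bijections and, for each clause,
$$aR_\lambda b\ \text{ and }\ aR_{\lambda'}c\quad\text{imply}\quad bR_\alpha c\qquad(a,b,c\in D).$$
We call $H$ *guarded* if, in each clause, all agents in $\lambda$ are rigid, and all agents in $\lambda'$ are rigid whenever $\alpha$ is.

Since fibers are nonempty, the clauses also hold on $X$. Reflexivity, transitivity and symmetry are the clauses $(\emptyset,\emptyset,\alpha)$, $(\emptyset,\alpha\alpha,\alpha)$ and $(\alpha,\emptyset,\alpha)$. Symmetry makes $\tau^\alpha_{vw}$ inverse to $\tau^\alpha_{wv}$, so a symmetric agent can be declared rigid without changing the models. Thus **K**, **S4** and **S5** are guarded. So is every frame theory in which all agents are rigid, and every one with no rigid agents and $\lambda=\emptyset$ throughout.

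The theorem we extend is the following.

**Fact 1** ([13, Theorem 4]). Let event models be finite Kripke frames with closed preconditions, acting by pullback. Then first-order logic, **K**, the reduction axioms of propositional DEL and
$$[E,e]\forall y\,\varphi\leftrightarrow\forall y\,[E,e]\varphi\tag{1}$$
are sound and complete for Kripke-sheaf models. The same holds for **S4** and **S5** over preorders and equivalence relations.

### 2.2 Definable Updates

A *basic atom* $B(x_1,\dots,x_n)$ is a formula $x_1=x_2$, $F(x_1,\dots,x_n)$ or $f(x_1,\dots,x_{n-1})=x_n$.

**Definition 2.** An *event model* $U$ has two finite sets $E$ and $J$ of symbols with arities. An expression $e(\bar t)$ with $e\in E$ is an *event*, and an expression $j(\bar t)$ with $j\in J$ is a *code*. For each choice of symbols, agent and basic atom, $U$ specifies formulas
$$\mathrm{Pre}(e(\bar x)),\quad Q_\alpha(e(\bar x),e'(\bar y)),\quad \mathrm{Dom}(e(\bar x),j(\bar y)),\quad \mathrm{Post}_B(e(\bar x),j_1(\bar y_1),\dots,j_n(\bar y_n)),$$
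with at most the displayed distinct variables free. These are the *components* of $U$.

Components come from the language of Subsection 2.3, and other instances of them are obtained by substitution. We also use events and codes whose arguments are individuals of some $D_w$. Transports act on these arguments.

The *update* $M\otimes U$ is given by the following prescription.

- Its worlds are the pairs $(w,\varepsilon)$, where $\varepsilon$ is an event over $D_w$ and $w\models\mathrm{Pre}(\varepsilon)$.
- $(w,\varepsilon)R_\alpha(v,\varepsilon')$ iff $wR_\alpha v$ and $v\models Q_\alpha(\tau^\alpha_{wv}\varepsilon,\varepsilon')$.
- A code $c$ over $D_w$ is *valid* at $(w,\varepsilon)$ if $w\models\mathrm{Dom}(\varepsilon,c)$. The individuals at $(w,\varepsilon)$ are the classes $[c]$ of valid codes modulo $\mathrm{Post}_=(\varepsilon,-,-)$.
- $B([c_1],\dots,[c_n])$ holds at $(w,\varepsilon)$ iff $w\models\mathrm{Post}_B(\varepsilon,c_1,\dots,c_n)$.
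- Transport sends $[c]$ to $[\tau^\alpha_{wv}c]$.

**Definition 3.** $U$ is *admissible* for $H$ if, for every $H$-model $M$, this prescription is well defined and yields an $H$-model.

In particular, transports must send valid codes to valid codes. Admissibility plays the role of the requirement that event models for **S5** be equivalence relations. Here is a useful sufficient condition.

**Lemma 1.** An event model is admissible for $H$ if it satisfies the following.

1. $J$ consists of one unary symbol $\iota$, $\mathrm{Dom}$ is $\top$, and $\mathrm{Post}_B(\varepsilon,\iota x_1,\dots,\iota x_n)$ is $B(\bar x)$ whenever $B$ is an equation.
2. Each $Q_\alpha$ is built from $\top$, $\bot$ and equations between variables by $\wedge$ and $\vee$.
3. Over every set of parameters, the relations $Q_\alpha$ on events satisfy the clauses of $H$.

*Proof.* The fibers, functions and transports of $M\otimes U$ are copied from $M$, so only the clauses need checking. Take a clause $(\lambda,\lambda',\alpha)$, a $\lambda$-path from $(w,\varepsilon)$ to $(v,\varepsilon')$, and a $\lambda'$-path from $(w,\varepsilon)$ to $(u,\varepsilon'')$. In $M$ we have $vR_\alpha u$ and $\tau^\alpha_{vu}\circ\tau_\lambda=\tau_{\lambda'}$ for the composite transports.

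Move all events on the two paths forward to $u$, those on the first path by way of $v$. The two images of $\varepsilon$ coincide. Functions preserve the formulas $Q$, so the images satisfy the premise of the clause over $D_u$. Hence $Q_\alpha(\tau^\alpha_{vu}\varepsilon',\varepsilon'')$ holds. This gives the required edge, and the same equation of transports gives the clause for individuals. ∎

With nullary events, $Q_\alpha\in\{\top,\bot\}$ and all atoms unchanged, we get Kishida's pullback update. For a parametrized example, let $\mathrm{Pre}(e(x))$ be $\mathit{Winner}(x)$, and let $Q_\alpha(e(x),e(y))$ be $x=y$ for some agents and $\top$ for the others. This event shows the winner to the first group only.

Over a relational signature, we may add to any event model of Lemma 1 a nullary code $*$, equal only to itself. The result is still admissible, since transports are merely extended by $*\mapsto *$. This update creates an individual, and (1) fails for it in general.

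### 2.3 Fixed Points through Updates

An *action* is a triple $\xi=(U,\varepsilon,\sigma)$, where $\varepsilon$ is an event of $U$ and $\sigma$ maps a finite set of variables to codes, all with terms as arguments. Put
$$\mathrm{Pre}(\xi)=\mathrm{Pre}(\varepsilon)\wedge\bigwedge_{x\in\mathrm{dom}\,\sigma}\mathrm{Dom}(\varepsilon,\sigma x).$$
With $Z$ ranging over predicate variables, the formulas are
$$\varphi::=\text{atomic}\mid Z(\bar t)\mid\neg\varphi\mid\varphi\wedge\varphi\mid\forall x\,\varphi\mid\Box_\alpha\varphi\mid[\xi]\varphi\mid(\nu Z(\bar x).\varphi)(\bar t).$$

In $[\xi]\varphi$, the free individual variables of $\varphi$ must lie in $\mathrm{dom}\,\sigma$, and the operator binds them. Thus $\sigma$ says which new individuals they stand for. The free individual variables of $[\xi]\varphi$ are those of the terms in $\xi$. Kishida's operator is the case $\sigma x=\iota x$.

In $\nu Z(\bar x).\varphi$, the free individual variables of the *body* $\varphi$ must be among $\bar x$, and each occurrence of $Z$ must lie under an even number of negations. Least fixed points are defined by duality. We identify alphabetic variants. A formula is *proper* if it has no free predicate variables, and a *sentence* if it has no free variables of either kind.

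Formulas and event models are built in stages. The *rank* of a formula is the largest rank of an event model in it, or $0$ if there is none. The components of an event model are proper formulas, and its rank is one more than their largest rank. Truth and admissibility are defined together by induction on rank. We fix a set $\mathcal U$ of admissible event models whose components use only members of $\mathcal U$, and from now on all event models belong to $\mathcal U$.

To evaluate a formula in an $H$-model $M$, let $\mathcal W$ be the finite set of event models in its dynamic operators. Let $M^{\mathcal W}$ be the disjoint union of all $M\otimes U_1\otimes\dots\otimes U_k$ with $k\ge0$ and $U_i\in\mathcal W$. A valuation $\rho$ assigns to each $n$-ary $Z$ a subset of $D^n_X$, formed in $M^{\mathcal W}$.

Suppose that $w$ lies in a summand $M'$ and that $w,g\models\mathrm{Pre}(\xi)$. Write $(w,g)\cdot\xi$ for the world $(w,\varepsilon^g)$ of $M'\otimes U$, with an assignment sending each $x\in\mathrm{dom}\,\sigma$ to $[(\sigma x)^g]$. We set
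$$w,g\models[\xi]\varphi\iff w,g\not\models\mathrm{Pre}(\xi)\ \text{ or }\ (w,g)\cdot\xi\models\varphi .$$
The predicate $\nu Z(\bar x).\varphi$ denotes the greatest fixed point of the monotone map
$$\Phi(S)=\{\bar a\in D^n_X:\ \varphi\text{ is true of }\bar a\text{ under }\rho[Z\mapsto S]\}.$$

Every clause looks only at the current summand and its later updates. Hence the truth of a proper formula in a summand $M'$ depends only on $M'$, and enlarging $\mathcal W$ does not affect it. For a set $\Gamma$ of sentences and a proper $\varphi$, we write $\Gamma\models\varphi$ if $\varphi$ holds under all assignments at every world of an $H$-model at which $\Gamma$ holds.

With $\Box\varphi=\bigwedge_\alpha\Box_\alpha\varphi$, common knowledge is
$$C\varphi(\bar x)=(\nu Z(\bar x).\ \varphi\wedge\Box Z(\bar x))(\bar x).$$
That a sentence $\varphi$ survives every finite sequence of events of $U$ is expressed by
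$$\nu Z.\ \varphi\wedge\bigwedge_{e\in E}\forall\bar y\,[U,e(\bar y),\emptyset]Z.$$

**Definition 4.** *Conjunctive bodies* are generated by
$$\eta::=\psi\mid Z(\bar t)\mid\eta\wedge\eta\mid\psi\to\eta\mid\forall x\,\eta\mid\Box_\alpha\eta\mid[\xi]\eta\mid(\nu Z(\bar x).\eta)(\bar t),$$
where $\psi$ is proper. A proper formula is *conjunctive* if every fixed point in it has a conjunctive body, including those at any depth inside event models. It is *safe* if every $\nu$ in it lies under an even number of negations, and no $\nu$ occurs at any depth inside its event models.

Conjunctive formulas are closed under negation, so they may use common knowledge and iteration in either polarity. A formula without fixed points is safe, and so is its negation.

## 3 Three Calculi

### 3.1 Axioms and Rules

We define a calculus $\vdash_\kappa$ for each $\kappa\in\{0,\omega,\omega_1\}$. Its formulas are the proper formulas (only the conjunctive ones if $\kappa=\omega$), with one auxiliary construct. Let $\nu$ abbreviate an expression $\nu Z(\bar x).\varphi$ without free predicate variables. For each $\beta<\kappa$ we admit the *approximant* $\nu^\beta(\bar t)$ as a proper formula, interpreted by
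$$[\![\nu^\beta]\!]=\bigcap_{\gamma<\beta}\Phi[\![\nu^\gamma]\!].$$
Approximants may occur anywhere except inside event models. For $\kappa>0$, $\nu^\kappa$ means $\nu$. If $p$ is $\nu$ or $\nu^\gamma$, then $\varphi[p](\bar t)$ is $\varphi$ with $p$ put for $Z$ and $\bar t$ for $\bar x$.

All three calculi contain the following.

- Classical first-order logic with equality, with schemes ranging over all formulas.
- The K axiom and necessitation for every $\Box_\alpha$ and every $[\xi]$.
- $\Diamond_\lambda\Box_\alpha\varphi\to\Box_{\lambda'}\varphi$ for each clause of $H$.
- $\forall x\,\Box_\alpha\varphi\to\Box_\alpha\forall x\,\varphi$ (the Barcan formula) and $x\ne y\to\Box_\alpha\,x\ne y$, for each rigid $\alpha$.

They also contain all well-formed instances of the schemes below. Here $\xi=(U,\varepsilon,\sigma)$, $y\notin\mathrm{dom}\,\sigma$, the variables $\bar z$ are fresh, and $\xi[y\mapsto c]$ extends $\sigma$. In (R1) the $x_i$ need not be distinct.

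$$
\begin{aligned}
&\text{(R1)} && [\xi]B(x_1,\dots,x_n)\leftrightarrow\big(\mathrm{Pre}(\xi)\to\mathrm{Post}_B(\varepsilon,\sigma x_1,\dots,\sigma x_n)\big)\\
&\text{(R2)} && [\xi]\neg\varphi\leftrightarrow(\mathrm{Pre}(\xi)\to\neg[\xi]\varphi)\\
&\text{(R3)} && [\xi]\forall y\,\varphi\leftrightarrow\textstyle\bigwedge_{j\in J}\forall\bar z\,\big[\xi[y\mapsto j(\bar z)]\big]\varphi\\
&\text{(R4)} && [\xi]\Box_\alpha\varphi\leftrightarrow\Big(\mathrm{Pre}(\xi)\to\Box_\alpha\textstyle\bigwedge_{e\in E}\forall\bar z\,\big(Q_\alpha(\varepsilon,e(\bar z))\to[U,e(\bar z),\sigma]\varphi\big)\Big)\\
&\text{(R5)} && \big[\xi[y\mapsto c]\big]\varphi\leftrightarrow(\mathrm{Dom}(\varepsilon,c)\to[\xi]\varphi)\qquad(y\text{ not free in }\varphi)\\
&\text{(F1)} && \nu(\bar t)\to\varphi[\nu](\bar t)
\end{aligned}
$$

This completes $\vdash_0$, which is finitary. For the other two calculi, define *necessity forms* by
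$$N::=\sharp\mid\psi\to N\mid\forall x\,N\mid\Box_\alpha N\mid[\xi]N .$$
The formula $N[\chi]$ is $N$ with $\chi$ in place of $\sharp$, and variables of $\chi$ may become bound. For $\kappa>0$ and every $\beta\le\kappa$ we add the rule
$$\frac{N\big[\varphi[\nu^\gamma](\bar t)\big]\quad\text{for all }\gamma<\beta}{N\big[\nu^\beta(\bar t)\big]}\tag{F2}$$
Every variable free in a premise is free in the conclusion.

For a set $\Gamma$ of sentences, $\Gamma\vdash_\kappa\varphi$ means that $\varphi$ lies in the least set that contains $\Gamma$ and all theorems and is closed under modus ponens, generalization and, if $\kappa>0$, (F2).

### 3.2 Soundness

On an uncountable model a fixed point may need more than $\omega_1$ stages. We therefore use a Löwenheim–Skolem property, which is well known for least fixed-point logic (see [9]).

**Lemma 2.** If $\Gamma\not\models\varphi$, then some countable $H$-model witnesses this.

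*Proof.* Let $T$ be a finite part of ZFC that suffices for the definitions of Section 2 and proves that the approximants of a monotone map stabilize. We claim that a transitive model of $T$ evaluates every formula correctly in every $H$-model that it contains.

Use induction on rank. Components are evaluated correctly, so the transitive model builds the true $M^{\mathcal W}$. Now use induction on the formula, for all valuations in the transitive model. Only fixed points need comment. The model computes the true approximants at each of its ordinals, and it sees them stabilize. A stabilized approximant is the true greatest fixed point. This proves the claim.

By reflection, place a countermodel, with its world and assignment, in a transitive model of $T$. Take a countable elementary substructure containing them, and collapse it. Formulas are hereditarily finite and so are fixed by the collapse. The image of the countermodel is a countable $H$-model. By the claim, applied to both transitive models, it is still a countermodel. ∎

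**Theorem 1.** For $\Gamma$ and $\varphi$ without approximants, $\Gamma\vdash_\kappa\varphi$ implies $\Gamma\models\varphi$.

*Proof.* By Lemma 2 it suffices to consider countable $H$-models. These are closed under admissible updates, so necessitation for $[\xi]$ is sound. The first-order axioms hold because transports commute with terms. The axioms for $H$ follow from Definition 1. The axioms (R1)–(R5) restate the definition of $M\otimes U$, and (F1) holds of any fixed point.

Necessity forms preserve arbitrary conjunctions. So (F2) preserves truth at each world and assignment, provided that
$$[\![\nu]\!]=\bigcap_{\gamma<\kappa}\Phi[\![\nu^\gamma]\!].\tag{2}$$
For $\kappa=\omega_1$ this holds because the approximants decrease and $M^{\mathcal W}$ is countable.

For $\kappa=\omega$, we show by induction that the value of a conjunctive body preserves pointwise intersections of nonempty families of valuations. Only the fixed-point step is not immediate. There $\Phi$ preserves nonempty intersections by hypothesis, so its greatest fixed point is $\bigcap_k\Phi^k(D^n_X)$. Each term of this intersection preserves intersections of valuations, which completes the induction. The same description of the greatest fixed point gives (2). ∎

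## 4 Completeness

Fix $\kappa$. Let $\delta=\kappa$ if $\kappa\le\omega$. If $\kappa=\omega_1$, let $\delta$ be a countably infinite ordinal, to be chosen in Subsection 4.3. Let $L^\delta$ be the countable set of formulas of the calculus whose approximants have indices below $\delta$.

A *$\delta$-instance* is an instance of (F2) with conclusion in $L^\delta$, from which the premises with $\gamma\ge\delta$ have been deleted. There are countably many $\delta$-instances, and none if $\kappa=0$.

### 4.1 Labellings and Their Updates

**Definition 5.** A *labelling* of a model is a relation $w,g\Vdash\psi$, for $\psi\in L^\delta$, that depends only on the values of $g$ at the free variables of $\psi$ and satisfies the following.

- **(L1)** It obeys the truth clauses for atomic formulas, $\neg$, $\wedge$, $\forall$ and $\Box_\alpha$.
- **(L2)** Every theorem in $L^\delta$ holds at every $w,g$.
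- **(L3)** The formulas holding at any $w,g$ are closed under $\delta$-instances.

A labelling satisfies the substitution property
$$w,g\Vdash\psi[\bar t/\bar x]\iff w,g[\bar x\mapsto\bar t^{\,g}]\Vdash\psi .$$
To see this, give fresh variables $\bar y$ the values $\bar t^{\,g}$. By the equality axioms, both sides are then equivalent to the label of $\psi[\bar y/\bar x]$. We may therefore write individuals in place of free variables and omit $g$.

**Theorem 2.** Let $U$ be an event model of the calculus. Let $\Vdash$ be a labelling of an $H$-model $M$ that agrees with truth on the components of $U$. Then $M\otimes U$ has a labelling such that, for all actions $\xi$ of $U$ and all $[\xi]\psi\in L^\delta$,
$$w,g\Vdash[\xi]\psi\iff w,g\not\models\mathrm{Pre}(\xi)\ \text{ or }\ (w,g)\cdot\xi\Vdash\psi.\tag{3}$$

*Proof.* By substitution and (L1), labels agree with truth on all instances of components and on each $\mathrm{Pre}(\xi)$. Also, (R2) gives $\neg\mathrm{Pre}(\xi)\to[\xi]\neg\neg\psi$. Since $[\xi]$ is a normal operator,
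$$\vdash\ \neg\mathrm{Pre}(\xi)\to[\xi]\psi.\tag{4}$$

Fix a world $(w,\varepsilon)$ of $M\otimes U$. Let $\sigma$ range over finite maps from variables to codes valid there. When $\sigma$ covers the free variables of $\psi$, write $\sigma\Vdash\psi$ for $w\Vdash[U,\varepsilon,\sigma]\psi$. The precondition of this action is true. So $\sigma\Vdash-$ commutes with $\neg$ and $\wedge$ by (R2) and normality, and it holds of theorems by necessitation. By (R5), it ignores variables that are not free in $\psi$.

It also depends only on the classes of the codes. Suppose $[\sigma x]=[c]$, and extend $\sigma$ to $\sigma'$ by $y\mapsto c$, with $y$ fresh. Then $\sigma'\Vdash x=y$ by (R1). By the equality axioms, $\sigma'\Vdash\psi$ iff $\sigma'\Vdash\psi[y/x]$. On the left, drop $y$ from $\sigma'$. On the right, drop $x$ and rename the bound variable $y$ to $x$. This gives $\sigma\Vdash\psi$ iff $\sigma[x\mapsto c]\Vdash\psi$.

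We may thus define $(w,\varepsilon),h\Vdash\psi$ to mean $\sigma\Vdash\psi$, for any $\sigma$ that represents $h$ on the free variables of $\psi$. We have already checked (L2) and the Boolean clauses. Equivalence (3) follows from the definition and (4).

*Quantifiers.* By (R3) and (L1) in $M$, $\sigma\Vdash\forall y\,\psi$ iff $w\Vdash[U,\varepsilon,\sigma[y\mapsto c]]\psi$ for every code $c$ over $D_w$. For invalid $c$ this holds by (4). The valid codes represent exactly the individuals at $(w,\varepsilon)$.

*Boxes.* By (R4) and (L1) in $M$, $\sigma\Vdash\Box_\alpha\psi$ iff
$$v\Vdash[U,\varepsilon',\tau^\alpha_{wv}\sigma]\psi\quad\text{whenever } wR_\alpha v\text{ and } v\models Q_\alpha(\tau^\alpha_{wv}\varepsilon,\varepsilon').$$
If $\mathrm{Pre}(\varepsilon')$ fails at $v$, this holds by (4). The remaining pairs $(v,\varepsilon')$ are exactly the $\alpha$-successors of $(w,\varepsilon)$. At these, by admissibility, $\tau^\alpha_{wv}\sigma$ consists of valid codes and represents the transported assignment.

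*Atoms.* Basic atoms are handled by (R1). Every atomic formula is provably equivalent to a first-order combination of basic atoms. So the general case follows from (L2) and the clauses already checked.

*Condition (L3).* Given a $\delta$-instance with form $N$, choose $\sigma$ covering the free variables of its conclusion. Then $[U,\varepsilon,\sigma]N$, with variables naming the parameters, is again a necessity form. Apply (L3) in $M$ to it. ∎

**Theorem 3.** Let $\Vdash$ be a labelling of an $H$-model, and let $\varphi\in L^\delta$ contain no approximants. If $\kappa>0$, then $w,g\Vdash\varphi$ iff $w,g\models\varphi$. If $\kappa=0$ and $\varphi$ is safe, then $w,g\Vdash\varphi$ implies $w,g\models\varphi$.

*Proof.* We use induction on the rank of $\varphi$, for all labelled $H$-models $M$ at once. Let $\mathcal W$ be the set of event models in the dynamic operators of $\varphi$. Their components have smaller rank, so every labelling agrees with truth on them. For $\kappa=0$ this uses the fact that both they and their negations are safe. Repeated use of Theorem 2 therefore labels all of $M^{\mathcal W}$, with (3) holding for every $U\in\mathcal W$.

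Write $|\cdot|$ for the set of tuples in $M^{\mathcal W}$ at which a formula or predicate holds under $\Vdash$. Let $\psi$ be a subformula of $\varphi$. Let $\theta$ replace each free predicate variable of $\psi$ by a fixed-point or approximant predicate from $L^\delta$, and put $\rho_\theta(Z)=|\theta Z|$.

Suppose first that $\kappa>0$. We show by induction on $\psi$, for all $\theta$, that
$$w,g\Vdash\psi\theta\iff w,g\models\psi\ \text{ under }\rho_\theta.\tag{5}$$
The case $Z(\bar t)$ is the substitution property, and the dynamic case is (3). All other cases except fixed points follow from (L1).

Let $\psi=(\nu Z(\bar x).\chi)(\bar t)$. Let $\Phi$ be the map defined by $\chi$ under $\rho_\theta$, let $Y$ be its greatest fixed point, and put $\nu=\nu Z(\bar x).\chi\theta$. Let $p$ be $\nu$, or $\nu^\gamma$ with $\gamma<\delta$. The induction hypothesis for $\chi$ and $\theta[Z\mapsto p]$ gives
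$$\big|(\chi\theta)[p]\big|=\Phi|p|.$$
By (F1), $|\nu|\subseteq\Phi|\nu|$, and so $|\nu|\subseteq Y$.

Conversely, we show $Y\subseteq|\nu^\beta|$ by induction on $\beta<\delta$. For each $\gamma<\beta$ we have $Y=\Phi Y\subseteq\Phi|\nu^\gamma|$. Thus every tuple in $Y$ satisfies all the premises of (F2) with $N=\sharp$, and (L3) puts it in $|\nu^\beta|$. The same argument, applied to the $\delta$-instance with conclusion $\nu(\bar x)$, gives $Y\subseteq|\nu|$. This proves (5).

For $\kappa=0$, prove only the forward half of (5) for subformula occurrences under an even number of negations, and only the backward half for the others. Fixed points occur only in the first kind of position. There $|\nu|\subseteq|(\chi\theta)[\nu]|\subseteq\Phi|\nu|$, so $|\nu|\subseteq Y$, as required. ∎

### 4.2 A Canonical Labelled Sheaf

Let $V$ range over infinite sets of variables with infinite complement. Let $L^\delta(V)$ consist of the formulas of $L^\delta$ with free variables in $V$. A set $\Delta\subseteq L^\delta(V)$ is *saturated over $V$* if the following hold for formulas of $L^\delta(V)$.

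- **(S1)** $\Delta$ contains $\psi$ or $\neg\psi$ for each $\psi$, and no finite conjunction of its members is refutable.
- **(S2)** If $\forall x\,\psi\notin\Delta$, then $\psi[y/x]\notin\Delta$ for some $y\in V$.
- **(S3)** $\Delta$ is closed under $\delta$-instances.

**Lemma 3.** Suppose that $\mathcal P\subseteq L^\delta(V)$ satisfies the following for formulas of $L^\delta(V)$.

- **(P1)** $\bot\notin\mathcal P$. If $\chi\in\mathcal P$ and $\vdash\chi\to\chi'\vee\chi''$, then $\chi'\in\mathcal P$ or $\chi''\in\mathcal P$.
- **(P2)** If $\chi\wedge\neg\forall x\,\psi\in\mathcal P$, then $\chi\wedge\neg\psi[y/x]\in\mathcal P$ for some $y\in V$.
- **(P3)** If $\chi\wedge\neg\psi\in\mathcal P$ and $\psi$ is the conclusion of a $\delta$-instance, then $\chi\wedge\neg\psi'\in\mathcal P$ for one of its premises $\psi'$.

Then each $\chi_0\in\mathcal P$ belongs to a set $\Delta\subseteq\mathcal P$ saturated over $V$.

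*Proof.* Enumerate the formulas and the $\delta$-instances over $V$. Build $\chi_0,\chi_1,\ldots\in\mathcal P$ by adding conjuncts. For a formula, add it or its negation, using (P1). Whenever $\neg\forall x\,\psi$ is added in this way, also add a witness from (P2). For a $\delta$-instance, add its conclusion or the negation of a premise, using (P1) and (P3). Let $\Delta$ consist of the formulas of $L^\delta(V)$ that some $\chi_n$ provably implies. Then $\Delta\subseteq\mathcal P$ by (P1), and $\Delta$ is saturated by construction. ∎

**Theorem 4.** If $H$ is guarded, there is a labelled $H$-model whose worlds are the pairs $(V,\Delta)$ with $\Delta$ saturated over $V$, and in which each $(V,\Delta)$ has an assignment under which all of $\Delta$ holds in the labelling.

*Proof.* The individuals at $(V,\Delta)$ are the classes $[x]$ of variables in $V$, where $x$ and $y$ are identified if $(x=y)\in\Delta$. Basic atoms are interpreted by membership in $\Delta$. Function symbols denote total functions by (S2).

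Put $(V,\Delta)R_\alpha(V',\Delta')$ iff

- $V\subseteq V'$, with $V=V'$ if $\alpha$ is rigid, and
- $\psi\in\Delta'$ whenever $\Box_\alpha\psi\in\Delta$.

The transport is $[x]\mapsto[x]$. It is well defined and commutes with function symbols because $s=t\to\Box_\alpha\,s=t$ is provable. For rigid $\alpha$ it is surjective because $V=V'$, and injective by the axiom on inequality.

Consider a clause $(\lambda,\lambda',\alpha)$, with $(V,\Delta)R_\lambda(V_1,\Delta_1)$ and $(V,\Delta)R_{\lambda'}(V_2,\Delta_2)$. By guardedness $V_1=V\subseteq V_2$, with equality if $\alpha$ is rigid. If $\Box_\alpha\psi\in\Delta_1$, then $\psi\in L^\delta(V)$, and so $\Diamond_\lambda\Box_\alpha\psi\in\Delta$. The axiom for the clause gives $\Box_{\lambda'}\psi\in\Delta$, whence $\psi\in\Delta_2$. Thus the clause holds on worlds. It holds on individuals because every transport is $[x]\mapsto[x]$.

Define $(V,\Delta),g\Vdash\psi(\bar x)$ iff $\psi[\bar y/\bar x]\in\Delta$, where $g(x_i)=[y_i]$. The equality axioms make this independent of the $y_i$, and the assignment $x\mapsto[x]$ on $V$ labels all of $\Delta$. Theorems and $\delta$-instances are closed under substitution of variables, so (L2) and (L3) hold. Conditions (S1) and (S2) give all of (L1) except the existence of enough successors.

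So suppose $\psi\in L^\delta(V)$ and $\Box_\alpha\psi\notin\Delta$. If $\alpha$ is rigid, put $V'=V$. Otherwise add infinitely many variables to $V$ to form $V'$, leaving infinitely many unused. Let
$$\mathcal P=\{\chi\in L^\delta(V'):\ \Diamond_\alpha\exists\bar z\,\chi\in\Delta\},$$
where $\bar z$ lists the free variables of $\chi$ outside $V$. We check the hypotheses of Lemma 3.

(P1) holds because $\Diamond_\alpha$ and $\exists$ are monotone and preserve finite disjunctions.

For (P2), if $\alpha$ is not rigid, take a fresh $y\in V'\setminus V$. If $\alpha$ is rigid, assume $x$ is not free in $\chi$. The Barcan formula turns $\Diamond_\alpha(\chi\wedge\neg\forall x\,\psi')$ into $\exists x\,\Diamond_\alpha(\chi\wedge\neg\psi')$, and (S2) supplies $y$.

For (P3), suppose $\chi\wedge\neg N[\nu^\beta(\bar t)]\in\mathcal P$. Then
$$\Box_\alpha\forall\bar z\,\big(\chi\to N[\nu^\beta(\bar t)]\big)\notin\Delta .$$
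This formula lies in $L^\delta(V)$, and it is the conclusion of a $\delta$-instance with form $\Box_\alpha\forall\bar z(\chi\to N)$. By (S3), one of the premises is missing from $\Delta$, which is what (P3) requires.

Since $\neg\psi\in\mathcal P$, Lemma 3 gives a set $\Delta'\subseteq\mathcal P$, saturated over $V'$, that contains $\neg\psi$. If $\Box_\alpha\psi'\in\Delta$, then $\neg\psi'\notin\mathcal P$, and so $\psi'\in\Delta'$. Hence $(V',\Delta')$ is the required successor. ∎

### 4.3 The Completeness Theorem

**Theorem 5.** Let $H$ be a guarded frame theory, and let all event models be admissible for $H$. Let $\Gamma$ be a set of sentences and $\varphi$ a proper formula, all without approximants.

1. If $\neg\varphi$ and all members of $\Gamma$ are safe, then $\Gamma\models\varphi$ iff $\Gamma\vdash_0\varphi$.
2. If $\varphi$ and all members of $\Gamma$ are conjunctive, then $\Gamma\models\varphi$ iff $\Gamma\vdash_\omega\varphi$.
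3. In all cases, $\Gamma\models\varphi$ iff $\Gamma\vdash_{\omega_1}\varphi$.

*Proof.* Soundness is Theorem 1. Suppose $\Gamma\nvdash_\kappa\varphi$, for the appropriate $\kappa$.

We first choose $\delta$ so that $\delta$-instances preserve derivability from $\Gamma$. For $\kappa\le\omega$ no premises are deleted, so there is nothing to do. For $\kappa=\omega_1$, start with $\delta_0=\omega$. Only countably many instances of (F2) have their conclusion in $L^{\delta_n}$. For each one whose conclusion is not derivable from $\Gamma$, choose an underivable premise. Let $\delta_{n+1}>\delta_n$ be a countable ordinal above the indices $\gamma$ of all chosen premises. Then $\delta=\sup_n\delta_n$ has the required property.

Take $V$ containing the free variables of $\varphi$, and put
$$\mathcal P=\{\chi\in L^\delta(V):\ \Gamma\nvdash_\kappa\neg\chi\}.$$
Condition (P1) holds by propositional logic, and (P2) by generalization on a fresh $y\in V$. Condition (P3) holds by the choice of $\delta$, since $\chi\to N$ is a necessity form whenever $N$ is.

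Lemma 3 gives a saturated $\Delta\subseteq\mathcal P$ containing $\neg\varphi$. It contains $\Gamma$, because $\mathcal P$ contains no negation of a member of $\Gamma$. By Theorems 4 and 3, $\Gamma\cup\{\neg\varphi\}$ is true at a world and assignment of an $H$-model. Hence $\Gamma\not\models\varphi$. ∎

The proof forms new fixed points only by substitution into given ones, so it also works inside two smaller languages.

- Take no fixed points, and take Kishida's event models. Then (R1)–(R4) become his reduction axioms, and the axioms for rigid agents are derivable in **S5**. Up to notation, part 1 is then Fact 1, with equality, several agents and infinite sets of premises.
- Take common knowledge as the only fixed point. Then the approximants can be read as abbreviations for $\bigwedge_{m<n}\Box^m\varphi$. The rule in part 2 becomes: from $N[\Box^n\varphi]$ for all $n$, infer $N[C\varphi]$.

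## 5 Limits of the Theorem

### 5.1 Reduction and the Size of Rules

Theorem 5 cannot be proved by eliminating dynamic operators. Over a suitable relational signature, code the configurations of a universal Turing machine as finite linear orders with predicates. One step of the machine, together with the creation of a new tape cell, is an admissible one-event update of the kind described after Lemma 1. The statement that some iteration reaches a halting state is a conjunctive sentence, and its truth on finite one-world models is undecidable. A formula without dynamic operators has decidable truth on finite models, so none is equivalent to that sentence.

For the lower bounds we use two standard results.

**Fact 2.**

1. (See [12].) The finite theory $\mathrm{PA}^-$ is true in $\mathbb N$. In each of its models the numerals form an initial segment isomorphic to $\mathbb N$, and every nonzero element has a predecessor.
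2. (See [19].) Every $\Sigma^1_1$ set of numbers has the form $\{n:\exists G\subseteq\mathbb N\ (\mathbb N,G)\models\psi(n)\}$ with $\psi$ first-order. Every $\Sigma^1_2$ set has the form $\{n:\exists G\subseteq\mathbb N\ (\prec_n\text{ is well founded})\}$, where $y\prec_n x$ is defined in $(\mathbb N,G)$ by a first-order formula in $n,y,x$.

**Theorem 6.** Let each agent obey **K**, **S4** or **S5**. Let $\mathcal U$ be recursive, possibly empty, and let $\Sigma$ contain $0,1,+,\times,<$ and unary predicates $P$ and $G$.

1. The set of valid formulas with safe negation is recursively enumerable.
2. With at least two agents, the set of valid conjunctive formulas is $\Pi^1_1$-complete. Hardness needs no updates, no fixed points other than $C$, and only one positive occurrence of $C$.
3. The set of all valid formulas is $\Pi^1_2$-complete.

*Proof.* Part 1 and the upper bound in part 2 follow from Theorem 5, since the closure of a recursive calculus under a recursive $\omega$-rule is $\Pi^1_1$. By the proof of Lemma 2, a formula is invalid iff some countable transitive model of $T$ contains what it takes to be a countermodel. This condition is $\Sigma^1_2$, which gives the upper bound in part 3.

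*Hardness in part 2.* Let $\mathrm{St}$ be the conjunction of
$$
\begin{gathered}
C\,\forall x\forall y\,(\neg\,x<y\to\Box\neg\,x<y),\qquad \forall x\,(Px\to x<1),\\
C\,\forall y\,\big(\forall x(Px\to x<y)\to\Box\forall x(Px\to x<y+1)\big),\qquad \forall x\,\neg C\neg Px .
\end{gathered}
$$
Suppose $\mathrm{PA}^-\wedge\mathrm{St}$ holds at $w$, and let $a\in D_w$. By the last conjunct, $P$ holds of the transport of $a$ along some path, say of length $k$. By the second and third conjuncts, that transport lies below the numeral $k+1$. By the first conjunct, $a$ already lies below that numeral at $w$. So the arithmetic of $D_w$ is standard.

Conversely, given $G$, take the worlds to be the natural numbers. Give each the fiber $(\mathbb N,G)$, use identity transports, and let $P=\{m\}$ at world $m$. Let one agent have the equivalence classes $\{2i,2i+1\}$. Let a second have the classes $\{0\}$ and $\{2i+1,2i+2\}$, and give any other agents the identity relation. Then $\mathrm{St}$ holds at world $0$.

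Therefore $\mathrm{PA}^-\wedge\mathrm{St}\wedge\psi(n)$ is satisfiable iff $(\mathbb N,G)\models\psi(n)$ for some $G$. Its negation has exactly one positive occurrence of $C$.

*Hardness in part 3.* Fix an agent $\alpha$. For a first-order formula $y\prec x$ not containing $P$, let $\mathrm{WF}(\prec)$ be the conjunction of
$$
\begin{gathered}
C\,\forall x\forall y\,(y\prec x\to\Box_\alpha\,y\prec x),\qquad C\,\forall x\,\Diamond_\alpha Px,\\
C\,\mu Z.\,\forall x\forall y\,\big(Px\wedge y\prec x\to\Box_\alpha(Py\to Z)\big).
\end{gathered}
$$
Suppose that this holds at $w$ and that $a_0\succ a_1\succ\cdots$ in $D_w$. The second conjunct gives an $\alpha$-path $w,w_0,w_1,\dots$ such that $P$ holds of the transport of $a_i$ at $w_i$. The first conjunct keeps the chain descending along this path. By the third, $w_0$ lies in the least fixed point. But then each $w_{i+1}$ enters that fixed point at an earlier stage than $w_i$, which is impossible. So $\prec$ is well founded on $D_w$.

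Conversely, take the worlds and fibers used above, now with $R_\alpha$ universal and the other relations the identity. If $\prec$ is well founded on $(\mathbb N,G)$, then $\prec$-induction puts every world in the least fixed point, and $\mathrm{WF}(\prec)$ holds.

A model of $\mathrm{PA}^-$ in which $<$ is well founded is standard. Hence $\mathrm{PA}^-\wedge\mathrm{WF}(<)\wedge\mathrm{WF}(\prec_n)$ is satisfiable iff $\prec_n$ is well founded for some $G$. Fact 2 completes both reductions. ∎

**Corollary 1.** Under the assumptions of Theorem 6, with at least two agents, no recursive finitary calculus axiomatizes the valid conjunctive formulas. No calculus whose proofs are coded by reals, with a $\Sigma^1_2$ proof relation, axiomatizes the full logic.

Indeed, the theorems of such calculi form $\Sigma^0_1$ and $\Sigma^1_2$ sets, respectively. The second statement excludes recursive $\omega$-rules. It also excludes countable non-wellfounded proofs with a $\Pi^1_1$ correctness condition.

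### 5.2 Guardedness

The Euclidean clause $(\alpha,\alpha,\alpha)$ is guarded only if $\alpha$ is rigid. Without rigidity, completeness already fails for static formulas.

**Theorem 7.** Take one non-rigid agent, the signature $\{P\}$ with $P$ unary, and $\mathcal U=\emptyset$. Let $H$ consist of the Euclidean clause, with or without transitivity. Then
$$\Box\,\forall x\,\big(\Box Px\to\exists y\,(Py\wedge\Diamond\,x=y)\big)\tag{6}$$
is valid in all $H$-models but is provable in none of the three calculi.

*Proof.* If $wRv$, then $vRv$. Put $\tau=\tau_{vv}$. For $a\in D_v$ we have $a\,R\,\tau a$, hence $\tau a\,R\,\tau a$, and so $\tau\tau a=\tau a$. If $\Box Pa$ holds, then $y=\tau a$ satisfies both $Py$ and $\Diamond\,a=y$. Thus (6) is valid.

For unprovability, interpret formulas in the single structure $S=\mathbb N\cup\{*\}$ with $P=\mathbb N$. Let $\Box\varphi$ hold under $g$ iff $\varphi$ holds under $h\circ g$ for every injection $h:S\to\mathbb N$. Interpret fixed points and approximants on the powers of $S$. The set $S$ is countable, and $\Box$ commutes with substitution and with arbitrary conjunctions. So first-order logic, **K**, (F1) and (F2) are sound, as in Theorem 1.

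The transitivity axiom holds because these injections compose. Given two of them, $h$ and $h'$, and a finite subset of $S$, there is a third, $k$, with $k\circ h=h'$ on that subset. So $\Diamond\Box\varphi\to\Box\varphi$ holds as well.

However, $\Box P{*}$ holds, and no injection identifies $*$ with an element of $\mathbb N$. So (6) is false in this interpretation. ∎

## 6 Connections to Earlier Work

The closest completeness theorems for first-order DEL are Fact 1 and that of Occhipinti Liberman, Achen and Rendsvig [18], who continue the term-modal approach of Kooi [14]. The latter uses constant domains and finitely many events with closed preconditions, and it is proved by reduction. It also treats agents named by terms and non-rigid constants, which we do not. Cohen, Tang and Wang [5] axiomatize *de re* updates in an epistemic language with assignment operators, again by reduction.

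Several ingredients of Section 2 come from elsewhere. Parametrized actions are standard in the epistemic situation calculus [20], and conditions on edges appear in [18]. Neyrand and Pinchinat [17] use first-order interpretations as postconditions, on an unchanged domain, in their study of planning. The union of all iterated updates appears in [3] and [17].

For propositional DEL, van Benthem and Ikegami [4] show that the modal $\mu$-calculus is closed under product update. Miller and Moss [16] show that iterated announcements already prevent recursive axiomatization. Wang and Cao [24] prove completeness for announcements without reduction, by comparing the canonical model with its updates. Theorem 2 develops that idea for updates that change the individuals and for infinitary rules.

For static logic, Wolter [25] proved that first-order common knowledge is not recursively axiomatizable. Theorem 6 follows the usual pattern of such results by pinning down the standard numbers. Nested $\omega$-rules go back to Goldblatt [8], and they are used for first-order common knowledge in [10]. Tanaka [22, 23] proves general model existence theorems for predicate modal logics with $\omega$-rules. The paper [23] also exhibits a Kripke incomplete calculus for common knowledge without the Barcan formula. Subsection 4.2 is a Henkin construction in this tradition, in which quantifiers inside necessity forms handle the non-rigid agents.

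Infinitary rules for the propositional $\mu$-calculus are studied in [15] and [1], and ordinal-branching rules for fixed points in [6]. Kashima and Okamoto [11] prove a first-order modal $\mu$-calculus complete for general models. Theorem 5 concerns standard models, with fixed points taken in full powersets.

Finally, Shehtman [21] proved that quantified **K5** and **K45** are Kripke incomplete. Theorem 7 shows that, with equality, incompleteness persists for Kishida's sheaves, in which transport along a loop need not be the identity. Its countermodel uses Ghilardi's method [7] of interpreting $\Box$ by a family of maps.

## 7 Conclusion and Future Work

Kishida's completeness theorem extends to fixed points and admissible definable updates over every guarded frame theory. The same construction gives a finitary calculus for the safety fragment, an $\omega$-rule for conjunctive formulas, and an $\omega_1$-rule for the full language. Its dynamic part, Theorems 2 and 3, does not use guardedness. Any other construction of labelled $H$-models would therefore give a dynamic completeness theorem too.

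Three questions remain. Guardedness is sufficient and cannot be omitted outright, but we have not determined exactly which frame theories make the calculi complete. Admissibility is a semantic condition, and it would be useful to have syntactic criteria broader than Lemma 1. The higher-order extension proposed in [13] is not covered here, and it would require labellings of power objects as well as of finite powers of the sheaf.
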